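\documentclass{amsart}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{OB}[theorem]{Observation}
\theoremstyle{remark}
\newtheorem{ex}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}

\newcommand{\ff}{\mathbb F}
\newcommand{\zz}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\newcommand{\bg}{\beta_\mathrm{g}}
\DeclareMathOperator{\PSL}{PSL}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Fit}{Fit}
\DeclareMathOperator{\Hom}{Hom}

\begin{document}

\title[A lower bound for the TPP ratio]{A logarithmic lower bound for the\\Triple Product Property ratio of finite groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Triple Product Property (TPP) capacity $\beta(G)$ measures the largest matrix product that the method of \textsc{Cohn} and \textsc{Umans} embeds into a finite group $G$. \textsc{Neumann} showed that an abelian subgroup of small index forces the ratio $\rho(G)=\beta(G)/|G|$ to be small.

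We prove the converse: there is an absolute constant $C$ such that every finite group $G$ has an abelian subgroup of index at most $C^{\rho(G)}$. For nonsolvable groups the proof uses the classification of the finite simple groups. The bound is optimal up to the value of $C$, since for each fixed prime $p$ the ratio of the Heisenberg group of order $p^{2n+1}$ has order of magnitude $n^{p-1}$. Finally we show that no such theorem holds for subgroup TPP triples. For every $\eta>0$ there are arbitrarily large groups with $\beta(G)\geq |G|^{5/4-\eta}$ in which no subgroup TPP triple has size greater than $|G|$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Matrix Multiplication and the TPP}
\noindent \textsc{Cohn} and \textsc{Umans} showed in \cite{CU} that the product of an $(|S|\times|T|)$ and a $(|T|\times|U|)$ matrix can be recovered from one multiplication in the group algebra of $G$, provided that $S,T,U\subseteq G$ have the following property. All groups in this article are finite.

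\begin{defi}[TPP]
Nonempty subsets $S$, $T$, $U$ of a group $G$ form a \emph{TPP triple} if
\[
ss'^{-1}\,tt'^{-1}\,uu'^{-1}=1\quad\Longrightarrow\quad s=s',\ t=t',\ u=u'
\]
for all $s,s'\in S$, $t,t'\in T$ and $u,u'\in U$. The \emph{size} of the triple is $|S||T||U|$.
\end{defi}

\begin{defi}[capacity, ratio]
The \emph{TPP capacity} $\beta(G)$ is the largest size of a TPP triple of $G$, and $\bg(G)$ is the largest size of a TPP triple of subgroups. The \emph{TPP ratio} is $\rho(G):=\beta(G)/|G|$.
\end{defi}

The triple $(G,1,1)$ gives $\rho(G)\geq1$, with equality for abelian groups (see \cite[Lem.~3.1]{CU}).

\subsection{Known Bounds for the TPP Ratio}
\noindent Let $v(G)$ be the least index of an abelian subgroup of $G$. \textsc{Neumann} proved in \cite{Neumann} that
\begin{equation}\label{eq:Neumann}
\rho(G)\leq v(G)^2 .
\end{equation}
Further upper bounds are due to \textsc{Blasiak}, \textsc{Cohn}, \textsc{Grochow}, \textsc{Pratt} and \textsc{Umans} (see \cite{BCGPU}) and, for subgroup triples, to \textsc{Murthy} (see \cite{M1,M2}). In particular $\bg(G)\leq p|G|$ for extraspecial $p$-groups by \cite[Cor.~4.2]{M2}.

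Large ratios are known in specially chosen groups, such as wreath products (see \cite{CU,CKSU}). Much less is known about how large the ratio of a given nonabelian group \emph{must} be. The closest earlier results are in \textsc{Hedtke} and \textsc{Murthy} \cite[Lem.~4.1 and 4.2]{HM}: a nonnormal subgroup of index $3$ forces $\rho\geq\frac43$, and a self-normalising subgroup of index $4$ forces $\rho\geq\frac32$. Their computer search also found nonabelian groups with $\rho=1$, including eight of the nine nonabelian groups of order $16$ (see \cite[Table~1]{HM}). This suggests a question that we have not seen in the literature: \emph{can a group be far from abelian and still have a small TPP ratio?}

\subsection{The Aim of this Work}
\noindent We show that a large abelian subgroup is the only possible reason for a small ratio.

\begin{theorem}\label{th:main}
There is an absolute constant $C>1$ such that every finite group $G$ has an abelian subgroup of index at most $C^{\rho(G)}$. Equivalently,
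\[
\beta(G)\geq |G|\log_C v(G).
\]
\end{theorem}

Together with \eqref{eq:Neumann}, this says that $\rho$ is bounded on a family of groups iff $v$ is. As far as we know, even the boundedness of $v$ on the groups with $\beta(G)=|G|$ is new. We use the classification of the finite simple groups only for nonsolvable $G$, and we do not compute $C$.

The logarithm cannot be replaced by any function of faster growth. To state this we need the following groups.

\begin{defi}[Heisenberg groups]
For $\kappa\in\zz_q:=\zz/q\zz$ let $H_n(q,\kappa)$ be the set $\zz_q^n\times\zz_q^n\times\zz_q$ with the product
\[
(x,y,z)(x',y',z')=(x+x',\,y+y',\,z+z'+\kappa\,x\cdot y').
\]
For a prime $p$ we put $E_n(p):=H_n(p,1)$. This group is extraspecial of order $p^{2n+1}$, and $v(E_n(p))=p^n$.
\end{defi}

\begin{theorem}\label{th:extra}
For every prime $p$ and every $n\geq1$,
\[
\frac1p\binom n{p-1}\leq\rho(E_n(p))\leq\frac1p\binom{4n+p}{p-1}.
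\]
In particular $\frac12\log_2v(G)\leq\rho(G)\leq2\log_2v(G)+1$ for $G=E_n(2)$.
\end{theorem}

It is essential to allow arbitrary subsets. In \cite[Thm.~6.1]{HM} the two capacities are separated by $\bg(D_{10})=10<12=\beta(D_{10})$. In fact a search through subgroups can miss a power of $|G|$.

\begin{theorem}\label{th:gap}
For every $\eta>0$ there are arbitrarily large groups $G$ with $\bg(G)=|G|$ and $\beta(G)\geq|G|^{5/4-\eta}$.
\end{theorem}

Theorem~\ref{th:main} has the same shape as \textsc{Pyber}'s theorem that $[G:Z(G)]$ is at most exponential in the largest number of pairwise noncommuting elements (see \cite{Pyber}), where extraspecial $2$-groups also show that the bound is of the right order. However, that number cannot be bounded in terms of $\rho$, as the dihedral groups show.

The main difficulty lies in $p$-groups, whose extensions need not split and whose class is unbounded. We show that a $p$-group with large character degrees always has a subgroup of controlled index whose ratio is smaller by a definite factor. These factors multiply, while the logarithms of the indices only add. Section~\ref{sec:constr} contains the constructions behind this step. We prove theorem~\ref{th:main} in sections~\ref{sec:p} and~\ref{sec:general}, and the other two theorems in section~\ref{sec:heis}.

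\section{Basic Concepts}

\noindent In this section we fix notation and collect some elementary bounds. We write $Q(X):=\{xy^{-1}:x,y\in X\}$, $[x,y]:=xyx^{-1}y^{-1}$ and $\gamma_3(G):=[G',G]$. The largest irreducible character degree of $G$ is $b(G)$. We put $\TT:=\mathbb R/\zz$ and denote the distance from $0$ in $\TT$ by $\|\cdot\|$. For an abelian group $A$ we set $\hat A:=\Hom(A,\TT)$ and $A^n:=\{a^n:a\in A\}$. Logarithms without a base are natural.

\begin{lemma}\textup{\cite[Thm.~3.1]{HM}}\label{lem:test}
If $Q(S)\cap Q(T)=1$ and $Q(U)\cap Q(S)Q(T)=1$, then $(S,T,U)$ is a TPP triple.
\end{lemma}

\begin{lemma}\label{lem:mono}
If $N\unlhd G$, then $\rho(G)\geq\rho(N)\rho(G/N)$. If $H\leq G$, then $\rho(G)\geq\rho(H)$. Hence no section of $G$ has a larger ratio than $G$.
\end{lemma}

\begin{proof}
The first statement is \cite[Lem.~2.2]{CU}. For the second, let $(S,T,U)$ be a TPP triple of $H$ and let $R$ be a set of representatives for the cosets $Hg$. An equation $srr'^{-1}s'^{-1}tt'^{-1}uu'^{-1}=1$ with $r,r'\in R$ gives $rr'^{-1}\in H$, so $r=r'$. Thus $(SR,T,U)$ is a TPP triple of $G$.
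\end{proof}

\begin{lemma}\label{lem:facts}
The following hold for every group $G$.
\begin{enumerate}
\item[(i)] \textup{(\textsc{Isaacs--Passman}, \cite[Thm.~12.23]{IsC})} We have $v(G)\leq f(b(G))$, for an increasing function $f$ that is independent of $G$. We may assume $f(n)\geq n$.
\item[(ii)] \textup{(\textsc{Chermak--Delgado}, \cite[Thm.~1.41]{IsG})} There is a characteristic abelian subgroup of index at most $v(G)^2$.
\item[(iii)] If $H\leq G$, then $b(G)\leq[G:H]\,b(H)$, by Frobenius reciprocity.
\end{enumerate}
\end{lemma}

The next two lemmas are variants of constructions in \cite[Sec.~7]{CU}.

\begin{lemma}\label{lem:dihedral}
For $n\geq3$ the dihedral group of order $2n$ satisfies $\beta(D_{2n})\geq4\lfloor2n/3\rfloor$. In particular $\rho(D_{16})>1$, and $\rho(D_{2r})\geq\frac87$ for every odd prime $r$.
\end{lemma}

\begin{proof}
Let $s$ and $t$ be generating involutions, $S:=\{1,s\}$ and $T:=\{1,t\}$. Joining each $g$ to $sg$ and $tg$ turns the group into a cycle of length $2n$. Choose a set $U$ of $\lfloor2n/3\rfloor$ vertices at mutual distance at least $3$. Then $Q(U)$ avoids $s$, $t$ and $st$, so lemma~\ref{lem:test} applies. The resulting ratio is $\frac43$, $\frac65$, $\frac54$ for $n=3,5,8$, and it is at least $\frac43(1-\frac1n)\geq\frac87$ for $n\geq7$.
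\end{proof}

\begin{lemma}\label{lem:heis}
Suppose that elements $u_i=(x_i,y_i,z_i)$, $1\leq i\leq m$, of $H_n(q,\kappa)$ satisfy
\[
z_i-z_j\neq\kappa\,(x_i-x_j)\cdot y_j\qquad\text{for all }i\neq j.
\]
Then $\rho(H_n(q,\kappa))\geq m/q$.
\end{lemma}

\begin{proof}
The subgroups $S:=\{(0,y,0)\}$ and $T:=\{(x,0,0)\}$ have order $q^n$ and meet trivially, and $ST=\{(x,y,0)\}$. The last coordinate of $u_iu_j^{-1}$ is $z_i-z_j-\kappa(x_i-x_j)\cdot y_j$. So lemma~\ref{lem:test} applies to $U:=\{u_1,\dots,u_m\}$.
\end{proof}

\begin{ex}\label{ex:conic}
Let $p$ be odd and let $\nu\in\ff_p$ be a nonsquare. The equation $x^2-\nu z^2=\nu$ has $p+1$ solutions $(x_i,z_i)$, all with $z_i\neq0$. Put $y_i:=x_i/(\nu z_i)$. If $z_i-z_j=(x_i-x_j)y_j$, then $x_ix_j-\nu z_iz_j=\nu$. This gives $(x_i-x_j)^2=\nu(z_i-z_j)^2$, and so $i=j$. Hence $\rho(E_1(p))\geq(p+1)/p>1$.
\end{ex}

\section{Two Constructions of TPP Triples}\label{sec:constr}

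\noindent In this section we give two constructions that gain a logarithmic factor. Both rest on the following special case of a theorem of \textsc{Mendelson} and \textsc{Vershynin}.

\begin{theorem}\textup{\cite[Thm.~1]{MV}}\label{th:MV}
There are absolute constants $c_1>0$ and $0<\tau<1$ with the following property. Let $\Omega$ be a finite set with the uniform probability measure, and let $\mathcal F$ be a set of $d$ functions $\Omega\to[-1,1]$ at mutual $L^2$-distance at least $1$. Then there are a set $X\subseteq\Omega$ with $|X|\geq c_1\log d$ and a function $h\colon X\to[-1,1]$ such that for every $Y\subseteq X$ some $g\in\mathcal F$ satisfies $g\geq h+\tau$ on $Y$ and $g\leq h$ on $X\setminus Y$.
\end{theorem}

\begin{lemma}\label{lem:sep}
There are absolute constants $c_0,\eps>0$ with $1/\eps\in\zz$ such that the following holds. If $A$ is abelian and $\Lambda\subseteq\hat A$ has $d$ elements, then there are $a_1,\dots,a_m\in A$ and $\lambda_1,\dots,\lambda_m\in\Lambda$ with $m\geq c_0\log d$ and
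\[
\|\lambda_i(a_ia_j^{-1})\|\geq6\eps\qquad\text{for all }i\neq j.
\]
\end{lemma}

\begin{proof}
Put $g_\lambda(a):=\sin(2\pi\lambda(a)+\pi/4)$. We have
\[
2g_\lambda g_\mu=\cos2\pi(\lambda-\mu)+\sin2\pi(\lambda+\mu),
\]
so these functions are orthogonal in $L^2(A)$ and have squared norm $\frac12$. Their mutual distance is therefore $1$. Take $X$ and $h$ from theorem~\ref{th:MV}, applied to $\{g_\lambda:\lambda\in\Lambda\}$. There are $m\geq|X|/\lceil4/\tau\rceil$ points $a_1,\dots,a_m\in X$ on which $h$ varies by at most $\tau/2$. Let $g_{\lambda_i}$ be the function that belongs to $Y=\{a_i\}$. Then $g_{\lambda_i}(a_i)-g_{\lambda_i}(a_j)\geq\tau/2$ for $j\neq i$, and hence $\|\lambda_i(a_ia_j^{-1})\|\geq\tau/(4\pi)$. Choose $\eps\leq\tau/(24\pi)$.
\end{proof}

We fix these constants and put $c:=c_0\eps^6$. We call a set \emph{flat} for a $\TT$-valued function $\theta$ if $\|\theta(x)-\theta(x')\|<\eps$ for all its elements $x$, $x'$. Cutting $\TT$ into $1/\eps$ half-open arcs gives:

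\begin{OB}\label{ob:flat}
For every function $\theta\colon X\to\TT$ on a finite set, there is a flat subset with at least $\eps|X|$ elements.
\end{OB}

\begin{theorem}\label{th:split}
Let $G=A\rtimes H$ with $A$ abelian. If $H$ has an orbit of length $d$ on $\hat A$, then $\rho(G)\geq c\log d$.
\end{theorem}

\begin{proof}
Apply lemma~\ref{lem:sep} to the orbit. Fix $\lambda$ in the orbit and write $\lambda_i(a)=\lambda(h_iah_i^{-1})$ with $h_i\in H$. Let $S\subseteq A$ be flat for $\lambda$ with $|S|\geq\eps|A|$, and put $u_i:=h_ia_i$. Then
\[
u_iu_j^{-1}=(h_ia_ia_j^{-1}h_i^{-1})(h_ih_j^{-1}).
\]
For $i\neq j$ the value of $\lambda$ on the first factor has norm at least $6\eps$, so $u_iu_j^{-1}\notin Q(S)H$. By lemma~\ref{lem:test}, $(S,H,\{u_1,\dots,u_m\})$ is a TPP triple. Its size is at least $\eps m|G|$.
\end{proof}

In the second construction the quotient $G/N$ is abelian, so lemma~\ref{lem:mono} would give only $\rho(G)\geq\rho(N)$.

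\begin{theorem}\label{th:gain}
Let $G$ be a group and $d:=b(G/\gamma_3(G))$. Then $G$ has a normal subgroup $N$ of index $d^2$ with
\[
\rho(G)\geq(c\log d)\,\rho(N).
\]
\end{theorem}

\begin{proof}
We may assume $d>1$. Let $\chi$ be an irreducible character of degree $d$ whose kernel $M$ contains $\gamma_3(G)$, and let $N/M:=Z(G/M)$. Then $G'\leq N$, and $[G:N]=d^2$ by \cite[Thm.~2.31]{IsC}. Since $N/M$ is cyclic, there is a homomorphism $\xi\colon N\to\TT$ with kernel $M$.

The formula $\langle x,y\rangle:=\xi([x,y])$ defines a nondegenerate alternating pairing on the abelian group $G/N$. Therefore $G/N=X\times Y$, where the pairing vanishes on $X$ and on $Y$ and identifies $Y$ with $\hat X$. (Choose $x$ of maximal order, choose $y$ such that $\langle x,y\rangle$ has the same order, split off the subgroup they generate, and repeat.) In particular $|X|=|Y|=d$.

Let $A$ and $B$ be the preimages of $X$ and $Y$ in $G$. The groups $A/M$ and $B/M$ are abelian, so $\xi$ extends to homomorphisms $\varphi\colon A\to\TT$ and $\psi\colon B\to\TT$. Because $G=AB$ and $A\cap B=N$, the function
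\[
\Theta\colon G\to\TT,\qquad\Theta(ab):=\varphi(a)+\psi(b)\qquad(a\in A,\ b\in B)
\]
is well defined.

Lemma~\ref{lem:sep}, applied to $X$ and $\hat X$, gives $m\geq c_0\log d$ pairs $(a_i,b_i)\in A\times B$ with $\|\langle b_i,a_ia_j^{-1}\rangle\|\geq6\eps$ for $i\neq j$. Put $u_i:=b_ia_i$ and $\theta_i:=\varphi(a_i)+\psi(b_i)$. From
\[
u_iu_j^{-1}=[b_i,a_ia_j^{-1}]\,(a_ia_j^{-1})\,(b_ib_j^{-1})
\]
we obtain $\Theta(u_iu_j^{-1})=\langle b_i,a_ia_j^{-1}\rangle+\theta_i-\theta_j$. Keep a set of at least $\eps m$ indices that is flat for $i\mapsto\theta_i$, and let $U_1$ consist of the corresponding $u_i$. For two different indices that were kept we have
\begin{equation}\label{eq:far}
\|\Theta(u_iu_j^{-1})\|>5\eps.
\end{equation}
In particular $|U_1|\geq\eps m$. Let $S_1$ be a subset of a transversal for $N$ in $A$ that is flat for $\varphi$. Let $T_1$ be a subset of a transversal for $N$ in $B$ that is flat for $\psi$. We can take $|S_1|,|T_1|\geq\eps d$. Finally, start with a TPP triple of $N$ of size $\beta(N)$ and shrink each member to a set that is flat for $\xi$. This gives a TPP triple $(S_0,T_0,U_0)$ of $N$ of size at least $\eps^3\beta(N)$.

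Now suppose that
\begin{equation}\label{eq:long}
(s_0s_1)(s_0's_1')^{-1}\,(t_0t_1)(t_0't_1')^{-1}\,(w_0w_1)(w_0'w_1')^{-1}=1,
\end{equation}
where $s_k,s_k'\in S_k$, $t_k,t_k'\in T_k$ and $w_k,w_k'\in U_k$ for $k=0,1$. Put $s:=s_1s_1'^{-1}$, $t:=t_1t_1'^{-1}$, $w:=w_1w_1'^{-1}$ and $n:=stw$. As $N$ is central modulo $M$, equation \eqref{eq:long} gives
\[
n^{-1}\equiv s_0s_0'^{-1}\,t_0t_0'^{-1}\,w_0w_0'^{-1}\pmod M.
\]
Hence $n\in N$ and $\|\xi(n)\|<3\eps$. Since $w^{-1}=(n^{-1}s)t$ with $n^{-1}s\in A$ and $t\in B$, we find
\[
\|\Theta(w^{-1})\|=\|-\xi(n)+\varphi(s)+\psi(t)\|<5\eps.
\]
By \eqref{eq:far} this forces $w_1=w_1'$. Then $st\in N$, so $s,t\in A\cap B=N$. Thus $s_1=s_1'$ and $t_1=t_1'$. What remains of \eqref{eq:long} is the TPP equation for $(S_0,T_0,U_0)$, so $s_0=s_0'$, $t_0=t_0'$ and $w_0=w_0'$ as well.

This shows that $(S_0S_1,T_0T_1,U_0U_1)$ is a TPP triple. It also shows that each element of these three product sets has a unique factorization. The size of the triple is therefore at least $\eps^6md^2\beta(N)$. Dividing by $|G|=d^2|N|$ finishes the proof.
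\end{proof}

From now on $D\geq2$ is a fixed integer with $c\log D\geq2$. Lemma~\ref{lem:mono} and the last two theorems yield:

\begin{OB}\label{ob:one}
Let $\rho(G)=1$. Then every section $X$ of class at most $2$ has $b(X)<D$. In every section $A\rtimes H$ with $A$ abelian, the orbits of $H$ on $\hat A$ have length less than $D$.
\end{OB}

\section{On the TPP Capacity of Nilpotent Groups}\label{sec:p}

\noindent In this section we prove theorem~\ref{th:main} for nilpotent groups. In the first two subsections $p$ is a fixed prime, and $e$ is the least power of $p$ with $e\geq D$. There, \emph{bounded} means bounded in terms of $p$.

\subsection{Groups of Ratio One}

\begin{lemma}\label{lem:exp}
If $X$ is a $p$-group of class at most $2$ with $b(X)<D$, then $(X')^{e/p}=1$.
\end{lemma}

\begin{proof}
Let $[x,y]$ have order $n$. In some irreducible representation this central element acts as a primitive $n$th root of unity. Its determinant is $1$, so $n$ divides the degree. Thus $n<D\leq e$, and $n$ divides $e/p$. The abelian group $X'$ is generated by such commutators.
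\end{proof}

\begin{lemma}\label{lem:one}
There is a power $J$ of $p$ such that $v(G)\leq J$ for every $p$-group $G$ with $\rho(G)=1$.
\end{lemma}

\begin{proof}
Let $\rho(G)=1$. We first prove two statements.
\begin{enumerate}
\item[(*)] If $A\unlhd G$ is abelian and $g\in G$, then $g^{e^2}$ centralizes $A$.
\item[(**)] A section $X$ of $G$ of class at most $k$, where $k\geq1$, satisfies $v(X)\leq f(D)^{k-1}$.
\end{enumerate}
For (*), the group $Z:=A\cap\langle g\rangle$ is central in $A\langle g\rangle$, and $A\langle g\rangle/Z$ splits over $A/Z$. By observation~\ref{ob:one} the orbits of $\langle g\rangle$ on the dual of $A/Z$ have lengths dividing $e$. So $g^e$ centralizes $A/Z$, and $A\langle g^e\rangle$ has class at most $2$. Observation~\ref{ob:one} and lemma~\ref{lem:exp} now give $[a,g^{e^2}]=[a,g^e]^e=1$ for all $a\in A$.

For (**) we use induction on $k$. If $k\geq2$, then $X/Z(X)$ has an abelian subgroup of index at most $f(D)^{k-2}$. Its preimage has class at most $2$, and so has an abelian subgroup of index at most $f(D)$.

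\emph{Let $p$ be odd.} By example~\ref{ex:conic}, $G$ has no nonabelian section of order $p^3$ and exponent $p$. Such a $p$-group has a modular subgroup lattice, and by \textsc{Iwasawa}'s theorem it has an abelian normal subgroup $A$ with $G=A\langle g\rangle$ for some $g$ (see \cite[Lem.~2.3.3 and Thm.~2.3.1]{Schmidt}). By (*) the subgroup $A\langle g^{e^2}\rangle$ is abelian. Hence $v(G)\leq e^2$.

\emph{Let $p=2$.} Choose an abelian normal subgroup $A$ of largest order. Then $C_G(A)=A$, so $K:=G/A$ has exponent dividing $e^2$ by (*). Let $K_1$ be a maximal abelian normal subgroup of $K$, let $E:=\{x\in K_1:x^2=1\}$, and let $H\unlhd G$ be the preimage of $E$. We will bound the class of $H$.

First we show that $H$ centralizes $A^8$. Let $x\in H\setminus A$, $a\in A$ and $w:=[a,x]$. Since $x^2\in A$, the element $x$ inverts $w$, and $x^2$ is central in $A\langle x\rangle$. If $w$ had order at least $8$ modulo $\langle x^2\rangle$, then the images of $w$ and $x$ would generate a dihedral group with quotient $D_{16}$. Lemma~\ref{lem:dihedral} excludes this. So $w^4\in\langle x^2\rangle$ is both fixed and inverted by $x$. It follows that $[a^8,x]=w^8=1$.

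Next consider the $\ff_2E$-module $V:=A/A^2$, and put $\ell:=\lceil\log_2D\rceil$. Suppose that a product $\sigma:=(x_1-1)\cdots(x_\ell-1)$ with $x_i\in E$ does not annihilate $V$. Let $E_0:=\langle x_1,\dots,x_\ell\rangle$ have rank $r$. The augmentation ideal $I$ of $\ff_2E_0$ satisfies $I^{r+1}=0$, and $I^r$ is the unique minimal ideal. Hence $r=\ell$ and $\sigma$ spans that ideal. Choose $\lambda\in\hat V$ with $\lambda\circ\sigma\neq0$. Its annihilator in $\ff_2E_0$ is an ideal not containing $\sigma$, so it is zero. Thus $\hat V$ has a free submodule of rank one. Dually, $V$ has an $\ff_2E_0$-quotient $W\cong\ff_2E_0$.

The preimage of $E_0$ in $G$ therefore has a quotient that is an extension of $W$ by $E_0$. This extension splits, because the second cohomology group of a free module vanishes. But $E_0$ has an orbit of length $2^\ell\geq D$ on $\hat W$, contrary to observation~\ref{ob:one}.

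So every such $\sigma$ annihilates $V$. This means that taking commutators with $H$ a total of $\ell$ times maps $A$ into $A^2$. It then maps $A^2$ into $A^4$ and $A^4$ into $A^8$. Since $H'\leq A$ and $[A^8,H]=1$, the class of $H$ is at most $3\ell+2$. By (**), $v(H)$ is bounded.

By lemma~\ref{lem:facts}(ii), $H$ has a characteristic abelian subgroup of index at most $v(H)^2$. This subgroup is normal in $G$, so its order is at most $|A|$. Hence $|E|=[H:A]\leq v(H)^2$. Now $K_1$ has bounded rank and bounded exponent, and $K/K_1$ embeds into $\Aut(K_1)$. Therefore $v(G)\leq|K|$ is bounded.
\end{proof}

\subsection{Subgroups and Quotients of Bounded Index}
\noindent For the induction we need a gain that occurs near the top of the group.

\begin{lemma}\label{lem:top}
There are numbers $b_0$ and $R$, depending only on $p$, such that every $p$-group $G$ with $b(G)\geq b_0$ has
\begin{enumerate}
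\item[(a)] a subgroup $H$ of index at most $R$ with $b(H/\gamma_3(H))\geq D$, or
\item[(b)] a normal subgroup $N$ of index at most $R$ with $\rho(G/N)>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
b_0:=JD,\qquad b_1:=f(b_0)D,\qquad R:=f(b_1)^2(eJ)^{b_1}.
\]
Let $G$ be a counterexample of least order. Both (a) and (b) pass from a quotient of $G$ to $G$. So every proper quotient has $b<b_0$. In particular an irreducible character of $G$ of degree $b(G)$ is faithful.

Let $Z$ be a central subgroup of order $p$. Then $G/Z$ has an abelian subgroup $H/Z$ of index at most $f(b_0)\leq R$. The group $H$ has class at most $2$. As (a) fails, we have $b(H)<D$, and so $b(G)\leq b_1$. By lemma~\ref{lem:facts} there is an abelian normal subgroup $A$ of index at most $f(b_1)^2$. It has a faithful representation of degree at most $b_1$, so its rank is at most $b_1$. Consequently $[G:A^{eJ}]\leq R$.

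As (b) fails, $\rho(G/A^{eJ})=1$. By lemma~\ref{lem:one} there is a subgroup $L$ of index at most $J$ with $L'\leq A^{eJ}$. The index $[A:A\cap L]$ is a power of $p$ not exceeding $J$, so $A^J\leq L$. Since $A$ is abelian and normal, we obtain
\[
\gamma_3(L)\leq[A^{eJ},L]=[A^J,L]^e\leq(L')^e.
\]
On the other hand $b(L/\gamma_3(L))<D$, because (a) fails. So lemma~\ref{lem:exp} gives $(L')^{e/p}\leq\gamma_3(L)$. The abelian $p$-group $B:=(L')^{e/p}$ therefore satisfies $B\leq\gamma_3(L)\leq B^p$. This forces $B=1$ and $\gamma_3(L)=1$. Hence $b(L)<D$ and $b(G)<JD=b_0$, a contradiction.
\end{proof}

\subsection{The Induction}
\noindent We will use several times that
\begin{equation}\label{eq:prod}
\sum\nolimits_j(r_j-1)\leq\prod\nolimits_jr_j-1\qquad\text{whenever all }r_j\geq1.
\end{equation}

\begin{theorem}\label{th:nilp}
There is an absolute constant $C_1$ such that $\log v(G)\leq C_1\rho(G)$ for every nilpotent group $G$.
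\end{theorem}

\begin{proof}
We claim that there is an absolute constant $C_0$ with the following property. Let $P$ be a nonabelian $p$-group, and assume $b(P)\geq b_0(p)$ if $p<D$. Then there are a proper subgroup $N$ and a number $r>1$ with
\begin{equation}\label{eq:step}
\rho(P)\geq r\rho(N)\qquad\text{and}\qquad\log[P:N]\leq C_0(r-1).
\end{equation}

If $p\geq D$, then $d:=b(P/\gamma_3(P))\geq p\geq D$, because $P/\gamma_3(P)$ is nonabelian. Take $N$ from theorem~\ref{th:gain} and put $r:=c\log d\geq2$. Then $\log[P:N]=2r/c\leq(4/c)(r-1)$.

If $p<D$, we use lemma~\ref{lem:top}. In case (a) we apply the previous argument to $H$ and use $\rho(P)\geq\rho(H)$. This gives $\log[P:N]\leq(\log R+4/c)(r-1)$. In case (b) we put $r:=\rho(P/N)$ and use lemma~\ref{lem:mono}. Capacities are integers, so $r-1\geq1/R$ and $\log[P:N]\leq(R\log R)(r-1)$. Only finitely many primes are less than $D$, and the claim follows.

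Put $k_p:=\log f(b_0(p))$ for $p<D$ and $k_p:=0$ otherwise. We show by induction that every $p$-group $P$ satisfies
\[
\log v(P)\leq C_0(\rho(P)-1)+k_p.
\]
If the claim does not apply to $P$, then $\log v(P)\leq k_p$. Otherwise \eqref{eq:step} and \eqref{eq:prod} give
\[
\log v(P)\leq\log[P:N]+\log v(N)\leq C_0(r-1)+C_0(\rho(N)-1)+k_p\leq C_0(\rho(P)-1)+k_p.
\]
Finally, $G$ is the direct product of its Sylow subgroups. Summing over them and using \eqref{eq:prod} and lemma~\ref{lem:mono}, we get $\log v(G)\leq C_0(\rho(G)-1)+\sum_{p<D}k_p$. Since $\rho(G)\geq1$, this proves the theorem.
\end{proof}

\section{On the TPP Capacity of Arbitrary Groups}\label{sec:general}

\noindent It remains to bound the index of the Fitting subgroup $\Fit(G)$. In this section $C_2,C_3,C_4$ denote absolute constants.

\subsection{Solvable Groups}
\noindent We need two known results. By a theorem of \textsc{Gasch\"utz} (see \cite[Thm.~1.12]{MW}), if $G$ is solvable then $G/\Phi(G)=V\rtimes H$, where $V=\Fit(G)/\Phi(G)$ is a faithful and completely reducible $H$-module, possibly of mixed characteristic. \textsc{Seress} proved in \cite{Seress} that a primitive solvable permutation group has a base of at most four points. So for an irreducible solvable linear group over a finite prime field there are three vectors whose common stabilizer is trivial.

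\begin{theorem}\label{th:solv}
Every solvable group $G$ satisfies $\log v(G)\leq C_2\rho(G)$.
\end{theorem}

\begin{proof}
Take $V$ and $H$ as above. The module $\hat V$ is also faithful and completely reducible. In each irreducible summand of a decomposition of $\hat V$, choose three vectors whose common stabilizer is the kernel of $H$ on that summand. Adding over the summands gives three elements of $\hat V$ with trivial common stabilizer. One of them has an orbit of length at least $|H|^{1/3}$. Theorem~\ref{th:split} and lemma~\ref{lem:mono} give
\[
\log[G:\Fit(G)]=\log|H|\leq(3/c)\rho(G).
\]
Now use $v(G)\leq[G:\Fit(G)]\,v(\Fit(G))$ and theorem~\ref{th:nilp}.
\end{proof}

\subsection{Simple Groups}
\noindent From here on we use the classification of the finite simple groups and two of its consequences. Every simple group $L$ is generated by two elements (see \cite{AG}), so $|\Aut(L)|\leq|L|^2$. By a theorem of \textsc{Vdovin} (see \cite{Vdovin}), if a nonabelian simple group $L$ is not isomorphic to any $\PSL_2\ff_q$, then $|A|^3<|L|$ for all abelian subgroups $A$.

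\begin{lemma}\label{lem:simple}
Every nonabelian simple group $L$ satisfies $\rho(L)\geq\frac87$ and $\log|L|\leq C_3(\rho(L)-1)$.
\end{lemma}

\begin{proof}
The group $L$ has an involution, and this involution inverts an element of odd prime order by \cite[Thm.~2.13]{IsG}. So $\rho(L)\geq\frac87$ by lemma~\ref{lem:dihedral}. It follows that $\rho(L)\leq8(\rho(L)-1)$. Hence it is enough to prove $\log|L|=\mathcal O(\rho(L))$, and we may ignore finitely many groups.

The alternating group $A_n$ contains a direct product of $\lfloor n/5\rfloor$ copies of $A_5$. Thus $\rho(A_n)\geq(8/7)^{\lfloor n/5\rfloor}$, which suffices.

For groups of Lie type we exhibit a solvable subgroup $B$ such that $v(B)$ is at least a constant times a fixed positive power of $|L|$. The assertion then follows from theorem~\ref{th:solv} and $\rho(B)\leq\rho(L)$.

If $L=\PSL_2\ff_q$, let $B$ be a Borel subgroup. Its order is at least $q(q-1)/2$, and its abelian subgroups have order at most $q$. So $v(B)\geq(q-1)/2$, while $|L|<q^3$.

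Otherwise let $B$ be a Sylow subgroup in the defining characteristic. Let the underlying untwisted root system have rank $r$, degrees $d_1,\dots,d_r$ and $n$ positive roots. Then $\sum d_j=n+r$, and $r\leq2n/3$ because the type is not $A_1$. The order formulas (see \cite{Carter}) give
\[
|B|=q^n\qquad\text{and}\qquad|L|\leq q^n\prod\nolimits_j(q^{d_j}+1)
\]
for a parameter $q\geq2$, which is an odd power of $\sqrt2$ or $\sqrt3$ for the Suzuki and Ree groups. The degrees are at least $2$ and none occurs more than twice, so $\prod_j(1+q^{-d_j})<3$. Hence $|L|\leq3q^{2n+r}\leq3|B|^{8/3}$. Now \textsc{Vdovin}'s theorem gives $v(B)\geq|B|/|L|^{1/3}\geq3^{-3/8}|L|^{1/24}$.
\end{proof}

\subsection{The General Case}

\begin{proof}[Proof of theorem~\ref{th:main}]
Let $N$ be the largest solvable normal subgroup of $G$. The socle of $G/N$ is a direct product $L_1\times\dots\times L_k$ of $k\geq0$ nonabelian simple groups, and $G/N$ embeds into its automorphism group. Thus $[G:N]\leq k!\prod_j|L_j|^2$. Lemmas~\ref{lem:mono} and~\ref{lem:simple} give
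\[
\rho(G)\geq\prod\nolimits_j\rho(L_j)\geq(8/7)^k,
\]
so $\log k!\leq C_4\rho(G)$. Lemma~\ref{lem:simple} and \eqref{eq:prod} give $\sum_j\log|L_j|\leq C_3\rho(G)$. With theorem~\ref{th:solv} we conclude that
\[
\log v(G)\leq\log[G:N]+\log v(N)\leq(C_4+2C_3+C_2)\rho(G).\qedhere
\]
\end{proof}

Lemma~\ref{lem:facts}(ii) now yields:

\begin{OB}
Every group $G$ has a characteristic abelian subgroup of index at most $C^{2\rho(G)}$. If $\Fit(G)=1$, then $\beta(G)\geq\frac12|G|\log_C|G|$.
\end{OB}

\section{Results for Heisenberg Groups}\label{sec:heis}

\noindent In this section we prove theorems~\ref{th:extra} and~\ref{th:gap}. The vectors that we insert into lemma~\ref{lem:heis} are not new. Sets of a fixed size and lattice points on a sphere are standard examples of matching vector families (see \cite{DGY}). The last step of the upper bound is the usual polynomial argument for restricted intersections, in the spirit of \textsc{Frankl} and \textsc{Wilson} \cite{FW}.

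\subsection{The TPP Ratio of $E_n(p)$}

\begin{proof}[Proof of theorem~\ref{th:extra}]
For the lower bound let $x_i=y_i$ run through the indicator vectors of the $(p-1)$-element subsets of $\{1,\dots,n\}$, and let $z_i:=0$. For $i\neq j$ the integer $(x_i-x_j)\cdot y_j$ lies between $-(p-1)$ and $-1$. So lemma~\ref{lem:heis} applies with $m=\binom n{p-1}$.

For the upper bound let $(S,T,U)$ be a TPP triple of size $\beta(E_n(p))$. Write $\bar g:=(x,y)\in\ff_p^{2n}$ for $g=(x,y,z)$. By the pigeonhole principle there are
\[
m\geq|S||T||U|/p^{2n}=p\,\rho(E_n(p))
\]
distinct triples $(s_i,t_i,u_i)\in S\times T\times U$ with the same sum $\bar s_i+\bar t_i+\bar u_i=:a$. Then
\[
s_is_j^{-1}\,t_it_j^{-1}\,u_iu_j^{-1}=(0,0,\zeta_{ij})
\]
for some $\zeta_{ij}\in\ff_p$. By the TPP we have $\zeta_{ij}=0$ iff $i=j$.

The last coordinate of a product of elements $(x_k,y_k,z_k)$ is $\sum_kz_k+\sum_{k<l}x_k\cdot y_l$. Therefore $\zeta_{ij}$ is the sum of a term $\alpha_i$ that depends only on $i$, a term that depends only on $j$, and a bilinear form in $(\bar s_i,\bar t_i,\bar u_i)$ and $(\bar s_j,\bar t_j,\bar u_j)$. Substituting $\bar u_i=a-\bar s_i-\bar t_i$, we can write
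\[
\zeta_{ij}=L_j(w_i),\qquad w_i:=(1,\alpha_i,\bar s_i,\bar t_i)\in\ff_p^{4n+2},
\]
with linear forms $L_j$. Let $X_0$ be the first coordinate function. The polynomial $X_0^{p-1}-L_j^{p-1}$ takes the value $1$ at $w_j$ and vanishes at every $w_i$ with $i\neq j$. So these $m$ polynomials are linearly independent. They are homogeneous of degree $p-1$ in $4n+2$ variables, and hence $m\leq\binom{4n+p}{p-1}$.
\end{proof}

\subsection{Subsets versus Subgroups}

\begin{proof}[Proof of theorem~\ref{th:gap}]
Let $q:=3^k$ and $G:=H_n(q,3)$, so that $|G|=q^{2n+1}$.

For $0\leq j\leq k$ let $\Omega_j$ be the subgroup of all elements whose coordinates are annihilated by $3^j$. The group $\Omega_1$ is abelian of order $3^{2n+1}$, and its product is coordinatewise addition. For $j\geq1$, multiplying all coordinates by $3^{j-1}$ is a homomorphism $\pi_j\colon\Omega_j\to\Omega_1$ with kernel $\Omega_{j-1}$. We have
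\[
(x,y,z)^r=\Big(rx,\ ry,\ rz+3\tbinom r2\,x\cdot y\Big),
\]
and an odd number $r$ divides $\binom r2$. So $\pi_j(g)=g^{3^{j-1}}$ for $g\in\Omega_j$. For every subgroup $S$ it follows that $\pi_j$ maps $S\cap\Omega_j$ into $S\cap\Omega_1$. Hence $|S|\leq|S\cap\Omega_1|^k$.

A subgroup TPP triple $(S,T,U)$ of $G$ meets the abelian group $\Omega_1$ in a TPP triple, which has size at most $|\Omega_1|$. Thus $|S||T||U|\leq|\Omega_1|^k=|G|$, and $\bg(G)=|G|$.

Now let $n\geq3$, $q\geq3n$ and $M:=\lfloor\sqrt{q/(3n)}\rfloor$. The squared Euclidean length takes at most $nM^2$ values on $\{0,\dots,M-1\}^n$. So there are $m\geq M^{n-2}/n$ distinct vectors $x_i$ of equal length in this box. For $i\neq j$ the integer
\[
(x_i-x_j)\cdot x_j=-\tfrac12|x_i-x_j|^2
\]
is nonzero and has absolute value less than $nM^2\leq q/3$. Lemma~\ref{lem:heis} with $u_i:=(x_i,x_i,0)$ gives $\beta(G)\geq q^{2n}M^{n-2}/n$. For fixed $n$ we obtain
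\[
\liminf_{k\to\infty}\frac{\log\beta(G)}{\log|G|}\geq\frac{5n-2}{4n+2},
\]
and the right-hand side exceeds $\frac54-\eta$ if $n$ is large enough.
\end{proof}

\begin{thebibliography}{BCGPU22}

\bibitem[AG84]{AG} M.~Aschbacher and R.~Guralnick, \emph{Some applications of the first cohomology group}, J. Algebra \textbf{90} (1984), 446--460.

\bibitem[BCGPU22]{BCGPU} J.~Blasiak, H.~Cohn, J.~A. Grochow, K.~Pratt and C.~Umans, \emph{Matrix multiplication via matrix groups}, arXiv:2204.03826.

\bibitem[Car72]{Carter} R.~W. Carter, \emph{Simple groups of Lie type}, Wiley, 1972.

\bibitem[CKSU05]{CKSU} H.~Cohn, R.~Kleinberg, B.~Szegedy and C.~Umans, \emph{Group-theoretic algorithms for matrix multiplication}, Proc. 46th FOCS (2005), 379--388.

\bibitem[CU03]{CU} H.~Cohn and C.~Umans, \emph{A group-theoretic approach to fast matrix multiplication}, Proc. 44th FOCS (2003), 438--449.

\bibitem[DGY11]{DGY} Z.~Dvir, P.~Gopalan and S.~Yekhanin, \emph{Matching vector codes}, SIAM J. Comput. \textbf{40} (2011), 1154--1178.

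\bibitem[FW81]{FW} P.~Frankl and R.~M. Wilson, \emph{Intersection theorems with geometric consequences}, Combinatorica \textbf{1} (1981), 357--368.

\bibitem[HM12]{HM} I.~Hedtke and S.~Murthy, \emph{Search and test algorithms for Triple Product Property triples}, Groups Complex. Cryptol. \textbf{4} (2012), 111--133. Numbering as in the 2011 preprint arXiv:1104.5097.

\bibitem[Isa76]{IsC} I.~M. Isaacs, \emph{Character theory of finite groups}, Academic Press, 1976.

\bibitem[Isa08]{IsG} I.~M. Isaacs, \emph{Finite group theory}, Amer. Math. Soc., 2008.

\bibitem[MW93]{MW} O.~Manz and T.~R. Wolf, \emph{Representations of solvable groups}, Cambridge Univ. Press, 1993.

\bibitem[MV03]{MV} S.~Mendelson and R.~Vershynin, \emph{Entropy and the combinatorial dimension}, Invent. Math. \textbf{152} (2003), 37--55.

\bibitem[Mur25]{M1} S.~R. Murthy, \emph{A note on the triple product property for finite groups with abelian normal subgroups of prime index}, arXiv:2512.16730.

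\bibitem[Mur26]{M2} S.~R. Murthy, \emph{On the triple product property for subgroups of finite groups of nilpotency class $2$}, arXiv:2602.15796.

\bibitem[Neu11]{Neumann} P.~M. Neumann, \emph{A note on the triple product property for subsets of finite groups}, LMS J. Comput. Math. \textbf{14} (2011), 232--237.

\bibitem[Pyb87]{Pyber} L.~Pyber, \emph{The number of pairwise non-commuting elements and the index of the centre in a finite group}, J. London Math. Soc. (2) \textbf{35} (1987), 287--295.

\bibitem[Sch94]{Schmidt} R.~Schmidt, \emph{Subgroup lattices of groups}, de Gruyter, 1994.

\bibitem[Ser96]{Seress} \'A.~Seress, \emph{The minimal base size of primitive solvable permutation groups}, J. London Math. Soc. (2) \textbf{53} (1996), 243--255.

\bibitem[Vdo99]{Vdovin} E.~P. Vdovin, \emph{Maximal orders of abelian subgroups in finite simple groups}, Algebra and Logic \textbf{38} (1999), 67--83.

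\end{thebibliography}

\end{document}
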